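# Conditional Coverage Costs the Square of the Leverage

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical prediction interval covers at every test point by widening the oracle interval by the factor $\sqrt{1+h}$, where $h$ is the leverage. Leverage-weighted conformal prediction carries this factor into conformal inference. We show that conditional coverage is much cheaper than the factor suggests. We define leverage for any symmetric convex class of regression functions. Under Gaussian noise, for every design and every test point with $h\le1$, the least possible expected excess width has order $h^2$, and we find the exact leading constant. A calibrated interval around an arbitrary predictor attains this order, up to the predictor's own squared error, with finite-sample conditional coverage under unknown symmetric log-concave noise. Prediction intervals can therefore adapt where confidence intervals cannot. In dimension $d$, a band that is conditionally valid at Hölder smoothness $s$ can attain the optimal width at smoothness $s'$ if and only if $1/s-1/s'\le 1/d$. Finally, the textbook Student band is inadmissible with three or more regressors. Another band has exactly the same conditional coverage and a smaller average width on every data set.

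## 1 Introduction

Split conformal prediction turns any regression estimate into an interval with marginal coverage (Lei et al., 2018). Coverage at each test point requires a model (Vovk, 2012; Lei and Wasserman, 2014). In the linear model with standard Gaussian noise, it is provided by $x^\top\hat\beta\pm z\sqrt{1+h(x)}$, where $z=z_{1-\alpha/2}$ and $h(x)=x^\top(\mathbf X^\top\mathbf X)^{-1}x$. This interval exceeds the oracle width $2z$ by about $zh(x)$.

Leverage-weighted conformal prediction (LWCP; Fadnavis, 2026) builds this factor into the conformal score. Its premise is that the geometry of the design determines how much width conditional coverage needs. Its optimality analysis is asymptotic, keeps the dimension fixed, and compares only weights that are functions of $h$. This leaves the underlying question open: *among all conditionally valid procedures, how much width does a given design and model force?*

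We show that the design does determine the answer, and that the answer is the **square** of the leverage. A centering error $t$ reduces coverage by a multiple of $t^2$. Since coverage is an average over the training noise, the width only has to compensate for $t^2$ in expectation. An unbiased estimate of $t^2$ has variance of order $h^2$ near $t=0$, and a fluctuating width costs its variance. We prove that nothing does better.

**Contributions.**

1. **Framework (Section 2).** We extend leverage to every symmetric convex model and construct an interval that audits an arbitrary predictor at the test point.
2. **Coverage and efficiency (Theorems 3.1 and 3.2).** The interval has finite-sample conditional coverage. Its excess width is controlled by the predictor's squared error and the squared leverage.
3. **Optimal width (Theorem 3.3).** Our main result determines the least excess width, with its leading constant, uniformly over classes, designs and test points. In the linear model it is $(1+o(1))z^3h^2/2$.
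4. **Adaptation (Theorem 3.5).** We find the sharp range in which conditionally valid bands adapt to unknown smoothness.
5. **Inadmissibility (Theorem 3.6).** For $p\ge3$, the Student band can be narrowed on every data set without changing its conditional coverage.

### 1.1 Related Work

**Conditional coverage.** Barber et al. (2021) and Gibbs et al. (2025) study distribution-free relaxations of pointwise coverage. Steinberger and Leeb (2023) obtain widths that adapt to the predictor, with coverage averaged over the test point. Lei and Wasserman (2014) and Ohn (2026) give minimax rates for sets with approximate conditional coverage. We require coverage of at least $1-\alpha$ at every point in finite samples. Our lower bounds use the duality between prediction sets and tests, reviewed by Tibshirani et al. (2026).

**Optimal prediction regions.** The classical interval is optimal among equivariant procedures (Evans and Fraser, 1980). The closest work to ours is Hoff (2023). Following Pratt (1963), Faulkenberry (1973) and Yu and Hoff (2018), he constructs regions that are Bayes-optimal among those with the same coverage function. These already improve on the classical interval when prior information is accurate. His theory requires a complete sufficient statistic. Ours covers every symmetric convex class, allows conservative competitors, and evaluates the optimum. Theorem 3.6 combines Faulkenberry's conditioning with the perturbation of Stein (1956). Brown (1966) and Joshi (1967) proved related inadmissibility results for joint confidence sets.

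**Confidence intervals.** Donoho (1994) developed the theory of linear estimators over convex classes, on which our definition of leverage is modeled. Over symmetric convex classes, confidence intervals for $f(x)$ have essentially no room to adapt (Low, 1997; Cai and Low, 2004; Armstrong and Kolesár, 2018). Confidence balls can adapt partly by estimating the global loss (Li, 1989; Robins and van der Vaart, 2006). We borrow the idea of loss estimation and apply it at a single point. To our knowledge, the squared-leverage law, the adaptation threshold and the domination of the Student band are new.

## 2 Squared-Leverage Prediction Intervals

**Setup.** Let $Y_i=f(X_i)+\varepsilon_i$, with i.i.d. errors independent of the covariates. A predictor $\hat f$ is trained on a sample $\mathcal D_1$, on which we condition. The model states that the error $g=f-\hat f$ lies in a known convex class $\mathcal G$ with $\mathcal G=-\mathcal G$. For instance, if $f$ and $\hat f$ lie in a convex class $\mathcal F$, take $\mathcal G=\mathcal F-\mathcal F$. In a linear model, a nonlinear $\hat f$ can be appended as one more feature.

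On $n$ further observations, the residual vector is $e=\mathbf g+\boldsymbol\varepsilon$, where $\mathbf g=(g(X_i))_{i\le n}$. Let $Y$ be a new response at the point $x$. Covariates are fixed unless stated otherwise, and $\mathbb P_g,\mathbb E_g$ average over the noise. Since $\mathcal D_1$ may be empty and $\hat f$ any fixed function, our lower bounds also apply to procedures that do not split the data.

Throughout, $\alpha\in(0,1/4]$, so $z>1$. The standard normal density is $\phi$. Constants $c,C>0$ depend only on $\alpha$ unless stated otherwise.

**Definition 2.1 (Conditional validity).** A measurable, possibly randomized, prediction set $\mathcal C$ is *valid* if $\mathbb P_g(Y\in\mathcal C)\ge1-\alpha$ for all $g\in\mathcal G$. Its width $|\mathcal C|$ is its Lebesgue measure.

**Definition 2.2 (Leverage of a class).** The leverage of $x$ is
$$h=\inf\{u\ge0:\ |g(x)|\le u+\sqrt u\,\|\mathbf g\|\ \text{ for all }g\in\mathcal G\}.$$
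For an $n\times n$ matrix $A\succeq0$, put $\xi(A)=\sup_{g\in\mathcal G}\{g(x)^2-\mathbf g^\top A\mathbf g\}$. The *second-order leverage* is
$$\ell=\inf_{A\succeq0}\Big\{z\,\xi(A)+\frac{z^3}{2}\|A\|_F^2\Big\}.$$

Neither quantity involves the responses. Lemma A.1 shows that $h^2/2\le\ell\le4z^3h^2$. It also gives weights $a$ with $\|a\|^2\le h$ whose bias $\sup_g|a^\top\mathbf g-g(x)|$ is at most $h$.

**Canonical classes.** The following are verified in Appendix A.1.

1. **Linear models.** Here $h=x^\top(\mathbf X^\top\mathbf X)^{-1}x$ and $\ell=z^3h^2/2$.
2. **Ridge and kernel models.** Let $\mathcal G=\{\langle\theta,\cdot\rangle:\|\theta\|\le B\}$ in any feature space, and let $h^\lambda=x^\top(\mathbf X^\top\mathbf X+\lambda I)^{-1}x$ with $x\ne0$. If $\lambda$ solves $h^\lambda=\lambda B^2$, then $h^\lambda/2\le h\le h^\lambda$.

The algorithm uses constants $K_1,K_2,h_0$ that depend only on $\alpha$. They are chosen in Appendix A.2.

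> **Algorithm 1 (Squared-leverage interval).**
>
> 1. Split the data into a training set $\mathcal D_1$, audit sets $\mathcal D_2,\mathcal D_2'$, and a calibration set $\mathcal D_3$ of size $m$. Fit $\hat f$ on $\mathcal D_1$ and form the residuals $e_i$ elsewhere.
> 2. Using only $x$ and the audit covariates, choose weights $a$ on $\mathcal D_2$ and $a'$ on $\mathcal D_2'$. Let $\bar h$ bound their squared norms and let $b$ bound their biases over $\mathcal G$.
> 3. Put $W=\sum a_ie_i$ and $W'=\sum a_i'e_i$. Set $\hat Q=WW'$ if $\bar h\le h_0$, and $\hat Q=W^2$ otherwise.
> 4. Let $\hat q$ be the $k$-th smallest $|e_i|$ on $\mathcal D_3$, where $k=\lceil(1-\alpha)(m+1)\rceil+1$.
> 5. Return
> $$\hat{\mathcal C}(x)=\big\{y:\ (y-\hat f(x))^2\le\hat q^2(1+K_2\bar h^2)+K_1(\hat Q+2b^2)\big\}.$$

One can always take $\bar h=b$ equal to the larger of the leverages computed from the two audit sets. In a linear model, least squares weights give $b=0$. The correction $\hat Q$ can be negative. This matters, because truncating it at zero would restore a cost of order $\bar h$.

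**Computational cost.** For linear and kernel models, Step 2 needs one singular value decomposition per audit set. No scale or quantile model is trained.

## 3 Theoretical Results

### 3.1 Finite-Sample Conditional Coverage

**Theorem 3.1 (Coverage).** Suppose the errors have a symmetric log-concave density of unknown shape and unknown variance $\sigma^2$. If $m\ge m_0(\alpha)$, then for every design, every $x$ and every $g\in\mathcal G$,
$$\mathbb P_g\big(Y\in\hat{\mathcal C}(x)\big)\ge1-\alpha.$$

*Proof sketch.* A random increment to the squared half-width preserves coverage when its mean dominates the squared centering error plus its own variance. The increment in Step 5 has this property. The full proof is in Appendix A.2.

### 3.2 Efficiency

Let $q$ be the $(1-\alpha)$-quantile of $|\varepsilon|$, so that the oracle width is $2q$.

**Theorem 3.2 (Oracle inequality).** In the setting of Theorem 3.1, let $\bar h\le1$ and let the calibration covariates be i.i.d. from $P_X$. Averaging over them as well,
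$$\mathbb E_g|\hat{\mathcal C}(x)|\le2q+\frac C\sigma\Big(g(x)^2+\|g\|_{L^2(P_X)}^2+b^2\Big)+C\sigma\Big(\bar h^2+\frac1m\Big).$$

The proof is in Appendix A.2. As an example, consider a linear model with leverages of order $p/n$ and a predictor with mean squared error $r_n$. The average excess width is $O(r_n+p^2/n^2+1/n)$, compared with order $p/n$ for the classical interval. Thus the width benefits when a sparse fit succeeds, while coverage holds for every coefficient vector.

### 3.3 Optimal Width

Now let the errors be $\mathcal N(0,1)$. Define the *price of conditional coverage* as
$$\Delta=\inf\{\mathbb E_0|\mathcal C|:\ \mathcal C\text{ is valid}\}-2z.$$
This is the excess width that remains when the predictor happens to be exactly right. It separates the cost of the guarantee from the cost of estimation.

**Theorem 3.3 (Squared-leverage law).** The following hold for every symmetric convex class, every design and every test point.

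1. **(Order.)** We have $c\min(h,1)^2\le\Delta\le Ch^2$. Moreover, every valid set satisfies $\mathbb E_g|\mathcal C|\ge2z+c\min(h,1)^2$ at every $g\in\frac12\mathcal G$.
2. **(Exact constant.)** For each $\eta\in(0,1)$ there is $h_\eta>0$, depending only on $\alpha$ and $\eta$, such that $h\le h_\eta$ implies
$$(1-\eta)\ell\le\Delta\le(1+\eta)\ell.$$
3. **(Imperfect predictors.)** If $h\le h_\eta$, one valid interval centered at $\hat f(x)$ satisfies
$$\mathbb E_g|\mathcal C|\le2z\exp\{(1+\eta)g(x)^2/2+C_\eta h^2\}\qquad\text{for all }g\in\mathcal G.$$
In the linear model one can take $C_\eta=(1+\eta)z^2/4$.

*Proof sketch.* For the upper bounds, we inflate the width using the quadratic estimate $e^\top Ae-\operatorname{tr}A+\xi(A)$ of $g(x)^2$. The dual of the program defining $\ell$ is an optimization over priors on $\mathcal G$. Convexity lets us replace a nearly optimal prior by one with small atoms. A second-order expansion of the Neyman–Pearson bound then matches the upper bound. The full proof is in Appendix A.3.

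In the linear model, Part 3 gives width about $2z+zg(x)^2+z^3h^2/2$. The middle term would be paid even by an interval centered at $\hat f(x)$ that knew $|g(x)|$. The saving comes from adapting to the predictor, and it requires widths that depend on the responses:

**Proposition 3.4 (Worst-case width).** Let $\varpi=\sup\{|g(x)|:g\in\mathcal G,\ \|\mathbf g\|\le1\}$. Every valid set has $\sup_g\mathbb E_g|\mathcal C|\ge2z+c\min(\varpi,1)^2$.

In the linear model $\varpi^2=h$. A width computed from the design alone therefore pays order $h$ at every $g$. The proof is in Appendix A.4.

### 3.4 Adaptation to Unknown Smoothness

Let the $n$ covariates be uniform on $[0,1]^d$ and the errors $\mathcal N(0,1)$. Let $\mathcal H^s$ be the unit ball of the Hölder norm of order $s$, which includes the supremum norm. Call a band *$s$-valid* if
$$\mathbb P_f\big(Y\in\mathcal C(x)\mid X_{n+1}=x\big)\ge1-\alpha\qquad\text{for all }x\text{ and all }f\in\mathcal H^s.$$

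**Theorem 3.5 (Sharp adaptation range).** For $0<s\le s'$ and all large $n$,
$$\inf_{\mathcal C\ s\text{-valid}}\ \sup_{f\in\mathcal H^s\cap\mathcal H^{s'}}\ \mathbb E_f|\mathcal C(X_{n+1})|-2z\ \asymp\ n^{-\frac{2s'}{2s'+d}}+n^{-\frac{2s}{s+d}},$$
with constants depending on $\alpha,s,s',d$. A single band attains the upper bound for all $s'\ge s$, and it is also valid conditionally on the design.

*Proof sketch.* The leverage of $\mathcal H^s$ has order $n^{-s/(s+d)}$. Its square is the second term. The first term is the estimation risk. The full proof is in Appendix A.4.

The first term is unavoidable even for marginally valid bands that know $s'$. Conditional validity over the larger class is therefore free in rate exactly when
$$\frac1s-\frac1{s'}\le\frac1d.$$
For $s\ge d$ this holds for every $s'$. On the line, one band can cover at every point for every Lipschitz function and still attain the optimal width at every higher smoothness.

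### 3.5 Inadmissibility of the Classical Band

Consider the Gaussian linear model with a full-rank design, $n>p$, and unknown $(\beta,\sigma)$. Write $\mathcal C_t(x)=x^\top\hat\beta\pm t_{n-p,1-\alpha/2}\,\hat\sigma\sqrt{1+h(x)}$.

**Theorem 3.6 (Domination on every data set).** Let $p\ge3$. Let $P_X$ be any distribution with a finite first moment whose support spans $\mathbb R^p$. There is a band of intervals $\mathcal C^*(x)$ such that:

1. $\mathbb P_{\beta,\sigma}(Y\in\mathcal C^*(x))=1-\alpha$ for all $x,\beta,\sigma$;
2. $\int|\mathcal C^*(x)|\,dP_X<\int|\mathcal C_t(x)|\,dP_X$ for every response vector with $\hat\sigma>0$.

*Proof sketch.* We move probability between the two tails of the Student pivot by an amount that depends on the sufficient statistic of the augmented data. This preserves coverage exactly. The leading change in average width is the divergence of a vector field, and Stein's field makes it negative. The full proof is in Appendix A.5.

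The band depends on $P_X$, which may be the empirical distribution of the design.

### 3.6 Robustness to Misspecification

Algorithm 1 can also be given the distribution-free guarantee of LWCP. Regard $\bar h,b,\hat Q$ as functions of the test point. Let $\hat S$ be the $k$-th smallest of the scores
$$S_i=\frac{e_i^2-K_1\{\hat Q(X_i)+2b(X_i)^2\}}{1+K_2\bar h(X_i)^2},\qquad i\in\mathcal D_3.$$
Put $N(x)=K_1\{\hat Q(x)-\mathbb E\hat Q(x)\}\mathbf 1\{\bar h(x)\le h_0\}$.

**Proposition 3.7 (Both guarantees).** Replace $\hat q^2$ in Step 5 by $\max(\hat q^2,\hat S)$. Then Theorem 3.1 still holds. Without any model, marginal coverage is at least $1-\alpha$ whenever the calibration and test points are exchangeable given the other data. For $\sigma=1$, the bound in Theorem 3.2 increases by at most
$$C\Big\{\int(b^2+\bar h^2)\,dP_X+\|g\|^2_{L^2(P_X)}+\mathbb E\Big|\int N\,dP_X\Big|+m^{-1/2}\Big\}.$$

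The proof is in Appendix A.2.

## 4 Conclusion

Leverage determines the price of conditional coverage in every symmetric convex model, and the price is quadratic. The first-order term in $\sqrt{1+h}$ pays for the error of least squares, so a better predictor can remove it.

The results have limits. Coverage is conditional on the covariates but averaged over the training noise, as for the classical interval. The noise is homoscedastic, and the exact constant is for Gaussian noise. The constants in Algorithm 1 and the gain in Theorem 3.6 have not been optimized, and we report no experiments.

## References

- Armstrong, T. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86.
- Baraud, Y. (2002). Model selection for regression on a random design. *ESAIM Probab. Stat.* 6.
- Barber, R., Candès, E., Ramdas, A. and Tibshirani, R. (2021). The limits of distribution-free conditional predictive inference. *Inf. Inference* 10.
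- Brown, L. (1966). On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.* 37.
- Cai, T. and Low, M. (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist.* 32.
- Donoho, D. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.
- Evans, M. and Fraser, D. (1980). An optimum tolerance region for multivariate regression. *J. Multivariate Anal.* 10.
- Fadnavis, S. (2026). Leverage-weighted conformal prediction. arXiv:2602.12693.
- Faulkenberry, G. (1973). A method of obtaining prediction intervals. *JASA* 68.
- Gibbs, I., Cherian, J. and Candès, E. (2025). Conformal prediction with conditional guarantees. *JRSS B* 87.
- Hensley, D. (1980). Slicing convex bodies: bounds for slice area in terms of the body's covariance. *Proc. AMS* 79.
- Hoff, P. (2023). Bayes-optimal prediction with frequentist coverage control. *Bernoulli* 29.
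- Joshi, V. (1967). Inadmissibility of the usual confidence sets for the mean of a multivariate normal population. *Ann. Math. Statist.* 38.
- Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R. and Wasserman, L. (2018). Distribution-free predictive inference for regression. *JASA* 113.
- Lei, J. and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. *JRSS B* 76.
- Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17.
- Low, M. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25.
- Ohn, I. (2026). Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909.
- Pratt, J. (1963). Shorter confidence intervals for the mean of a normal distribution with known variance. *Ann. Math. Statist.* 34.
- Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.
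- Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp.*
- Steinberger, L. and Leeb, H. (2023). Conditional predictive inference for stable algorithms. *Ann. Statist.* 51.
- Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
- Tibshirani, R., Barber, R. and Ramdas, A. (2026). Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310.
- Vovk, V. (2012). Conditional validity of inductive conformal predictors. *ACML*.
- Yang, Y. (2000). Combining different procedures for adaptive regression. *J. Multivariate Anal.* 74.
- Yu, C. and Hoff, P. (2018). Adaptive multigroup confidence intervals with constant coverage. *Biometrika* 105.

## Appendix A: Proofs

We write $t=g(x)$ and measure responses from $\hat f(x)$, so that $Y=t+\varepsilon$.

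### A.1 Leverage and Duality

For a finitely supported prior $\pi$ on $\mathcal G$, put
$$\Gamma_\pi=\mathbb E_\pi\mathbf g\mathbf g^\top,\qquad \mathcal V(\pi)=z\,\mathbb E_\pi t^2-\frac1{2z}\|\Gamma_\pi\|_F^2.$$

**Lemma A.1.** Suppose $h<\infty$.

1. Some $a$ has $\|a\|^2\le h$ and $|a^\top\mathbf g-t|\le h$ for all $g\in\mathcal G$.
2. We have $h^2/2\le\ell\le4z^3h^2$.
3. The infimum defining $\ell$ is attained, and $\ell=\sup_\pi\mathcal V(\pi)$. If $\mathcal V(\pi)\ge0$, then $\mathbb E_\pi t^2\le4\ell$ and $\|\Gamma_\pi\|_F^2\le8z\ell$.

*Proof.* (1) The minimax theorem, applied on a compact ball and a convex set, gives
$$\min_{\|a\|\le\sqrt h}\ \sup_g\,(t-a^\top\mathbf g)=\sup_g\,(t-\sqrt h\|\mathbf g\|)\le h.$$
Symmetry supplies the absolute value.

(2) The matrix $A=2aa^\top$ has $\xi(A)\le2h^2$ and $\|A\|_F\le2h$, which gives the upper bound. Every $A\succeq0$ satisfies $|t|\le\xi(A)^{1/2}+\|A\|_F^{1/2}\|\mathbf g\|$. Hence $h^2\le\max\{\xi(A),\|A\|_F^2\}$, which gives the lower bound.

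(3) For all $A$ and $\pi$,
$$z\,\mathbb E_\pi t^2\le z\xi(A)+z\langle A,\Gamma_\pi\rangle\le z\xi(A)+\tfrac{z^3}2\|A\|_F^2+\tfrac1{2z}\|\Gamma_\pi\|_F^2.$$
Thus $\mathcal V(\pi)\le\ell$. If $\mathcal V(\pi)\ge0$, then $\ell\ge\mathcal V(\frac12\pi+\frac12\delta_0)\ge\frac z4\mathbb E_\pi t^2$, and both moment bounds follow.

Consequently, $zu-\|\Gamma\|_F^2/(2z)$ has a maximizer $(u_*,\Gamma_*)$ on the closure of the convex set of pairs $(\mathbb E_\pi t^2,\Gamma_\pi)$. Its derivative toward $(t^2,\mathbf g\mathbf g^\top)$ is nonpositive for every $g$. For $A=\Gamma_*/z^2$, this says $z\xi(A)\le zu_*-\|\Gamma_*\|_F^2/z$. Adding $z^3\|A\|_F^2/2$ shows that the objective at $A$ is at most $\sup_\pi\mathcal V(\pi)$. ∎

**Canonical classes.** For a linear space, scaling $g$ removes the additive term in Definition 2.2. So $h=\sup t^2/\|\mathbf g\|^2$, the usual leverage. Finiteness of $\xi(A)$ forces $\|A\|_{\rm op}\ge h$. The least squares weights give $\xi(aa^\top)=0$ and $\|aa^\top\|_F=h$. Hence $\ell=z^3h^2/2$.

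For the ridge class, $h^\lambda=\max_\theta t^2/(\|\mathbf g\|^2+\lambda\|\theta\|^2)$. When $h^\lambda=\lambda B^2$, this gives $|t|\le h^\lambda+\sqrt{h^\lambda}\|\mathbf g\|$ on $\mathcal G$, so $h\le h^\lambda$. A maximizer with $\|\theta\|=B$ has $|t|\ge(h^\lambda+\sqrt{h^\lambda}\|\mathbf g\|)/\sqrt2$, so $h\ge h^\lambda/2$.

### A.2 Coverage and Width Under Unknown Noise

Rescale so that $\sigma=1$. Let $F$ and $p_\varepsilon$ be the distribution function and density of $\varepsilon$. Put $\bar G(r)=\mathbb P(|\varepsilon|>r)$ and $\mathcal I=[\alpha/2,1/2]$.

**Lemma A.2 (Random inflation).** There is $K=K(\alpha)\ge1$ with the following property. Suppose $\bar G(r)\in\mathcal I$, and let $(T,V)$ be square integrable and independent of $\varepsilon$. If $\mathbb EV\ge K(\mathbb ET^2+\operatorname{Var}V)$, then
$$\mathbb P\big((T+\varepsilon)^2>r^2+V\big)\le\bar G(r).$$

*Proof.* A symmetric log-concave density with unit variance has $12^{-1/2}\le p_\varepsilon(0)\le2^{-1/2}$ (Hensley, 1980). Together with Chebyshev's inequality, this gives $1/8\le r^2\le2/\alpha$.

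The hazard rate is nondecreasing, so $p_\varepsilon(y)\ge2p_\varepsilon(0)\mathbb P(\varepsilon>y)\ge c$ on $[0,r+\alpha/8]$. On this interval $\log p_\varepsilon$ is bounded and concave. Hence $p_\varepsilon$ is $C$-Lipschitz within $\alpha/16$ of $r$. Since $p_\varepsilon$ is bounded,
$$F(r+u)\ge F(r)+p_\varepsilon(r)u-Cu^2\qquad\text{for all }u\in\mathbb R.$$

Put $R=\sqrt{(r^2+V)_+}$. Then $R-r\ge V/(2r)-V^2/(2r^3)$ and $|R-r|\le|V|/r$. Given $(T,V)$, the coverage probability is therefore
$$F(R-T)+F(R+T)-1\ge1-\bar G(r)+\frac{p_\varepsilon(r)}rV-C_1(V^2+T^2),\tag{1}$$
where $p_\varepsilon(r)/r\ge c_1$.

Let $\varsigma^2=\mathbb ET^2+\operatorname{Var}V$ and $K_0=2C_1/c_1$, and take $K\ge K_0$. If $\varsigma\le1/K_0$, replace $V$ by the smaller variable $V-\mathbb EV+K_0\varsigma^2$. The expectation of the right side of (1) is then at least $1-\bar G(r)+C_1\varsigma^2(1-K_0^2\varsigma^2)$, as required.

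If $\varsigma>1/K_0$, the miscoverage is at most
$$\mathbb P(V<\mathbb EV/2)+\mathbb P\big((T+\varepsilon)^2>\mathbb EV/2\big)\le\frac{4K_0^2}{K^2}+\frac{2(K_0^2+1)}K.$$
This is at most $\alpha/2$ for large $K$. ∎

Set $K_1=4K$, $h_0=1/(4K_1^2)$ and $K_2=\max\{8KK_1^2,\ 96/(\alpha h_0^2)\}$.

**Proof of Theorem 3.1.** Let $M(r)$ be the miscoverage given $\hat q=r$. It is nonincreasing in $r$. We claim that $M(r)\le\bar G(r)$ whenever $\bar G(r)\in\mathcal I$.

Suppose first that $\bar h\le h_0$. The variables $W,W'$ are independent, with means in $[t-b,t+b]$ and variances at most $\bar h$. Thus
$$\mathbb E\hat Q\ge t^2/2-b^2,\qquad\operatorname{Var}\hat Q\le4\bar h(t^2+b^2)+\bar h^2.\tag{2}$$
For $V=K_1(\hat Q+2b^2)+K_2r^2\bar h^2$, the choice of constants gives
$$\mathbb EV\ge2K(t^2+b^2)+KK_1^2\bar h^2\ge K(t^2+\operatorname{Var}V).$$
Lemma A.2 proves the claim in this case.

If $\bar h>h_0$, use $(t+\varepsilon)^2\le3W^2+3b^2+3(\varepsilon-W+\mathbb EW)^2$. Markov's inequality gives $M(r)\le3(1+\bar h)/(K_2r^2\bar h^2)\le\alpha/2$, and the claim follows again.

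By symmetry and unimodality, $|e_i|$ stochastically dominates $|\varepsilon_i|$. So $\hat q$ stochastically dominates $\hat q_0$, the $k$-th smallest of $m$ absolute errors. The variable $U=\bar G(\hat q_0)$ has law $\mathrm{Beta}(m+1-k,k)$. For large $m$,
$$\alpha-\tfrac2{m+1}\le\mathbb EU\le\alpha-\tfrac1{m+1},\qquad\mathbb P(U\notin\mathcal I)\le2e^{-cm}.$$
Therefore $\mathbb EM(\hat q)\le\mathbb EM(\hat q_0)\le\mathbb EU+2e^{-cm}\le\alpha$ for $m\ge m_0$. ∎

**Proof of Theorem 3.2.** Write $\|g\|$ for the $L^2(P_X)$ norm. Let $q_g(u)$ be the upper $u$-quantile of $|g(X)+\varepsilon|$, so that $\hat q$ has the law of $q_g(U)$.

Lemma A.2 with $T=g(X)$ and constant $V$ gives $q_g(u)^2\le q_0(u)^2+K\|g\|^2$ on $\mathcal I$. On $\mathcal I$, the function $q_0^2$ has a bounded Lipschitz derivative, because $q_0'=-1/(2p_\varepsilon(q_0))$. Outside $\mathcal I$, Markov's inequality gives $q_g(u)^2\le(1+\|g\|^2)/u$. We also have $|\mathbb EU-\alpha|+\mathbb E(U-\alpha)^2\le C/m$ and $\mathbb EU^{-2}\le C$. A Taylor expansion at $\alpha$, with Cauchy–Schwarz on $\{U\notin\mathcal I\}$, yields
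$$\mathbb E\hat q^2\le q^2+C(\|g\|^2+1/m).$$
Since $1-U\le\sqrt2\,\hat q_0$, we also have $\mathbb E\hat q^{-2}\le2\,\mathbb E(1-U)^{-2}\le C$.

Let $\Theta$ be the threshold in Step 5. Since $\mathbb E\hat Q\le2(t^2+b^2)+\bar h^2/h_0$,
$$\mathbb E\Theta\le q^2+C(t^2+\|g\|^2+b^2+\bar h^2+1/m).$$
By (2), $\Theta\ge\hat q^2+N(x)$, so the negative part of $\Theta$ is at most $N(x)^2/(4\hat q^2)$. By independence and (2), its mean is at most $C(t^2+b^2+\bar h^2)$. The theorem follows from $|\hat{\mathcal C}(x)|=2\sqrt{\Theta_+}\le q+\Theta_+/q$. ∎

**Proof of Proposition 3.7.** The new set contains both $\hat{\mathcal C}(x)$ and the split conformal set for the scores $S_i$. This gives both coverage statements. Its threshold exceeds $\Theta$ by at most $(1+K_2)(\hat S-\hat q^2)_+$.

Let $\hat S'$ be the $k$-th smallest of $e_i^2-N(X_i)$. Then $\hat S_+\le\hat S'_+$, so
$$(\hat S-\hat q^2)_+\le(\hat S'-q^2)_++(q^2-\hat q^2)_+.$$
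Comparison with $\hat q_0$ bounds the mean of the last term by $Cm^{-1/2}$.

Condition on the audit data and put $v=K(\|g\|^2+\|N\|^2)+|\int N\,dP_X|$. Apply Lemma A.2 with $T=g(X)$ and $V=N(X)+v$. It bounds the upper $u$-quantile of $e^2-N(X)$ by $q_0(u)^2+v$ on $\mathcal I$. Elsewhere, Markov's inequality bounds it by $(1+\|g\|^2+\|N\|)/u$. As in the previous proof, $\mathbb E(\hat S'-q^2)_+\le C(m^{-1/2}+\mathbb Ev)$. Finally, (2) gives $\mathbb E\|N\|^2\le C\int(g^2+b^2+\bar h^2)\,dP_X$. ∎

### A.3 The Squared-Leverage Law

**Lemma A.3 (Quadratic inflation).** For each $\eta\in(0,1)$ there is $\delta=\delta(\alpha,\eta)>0$ with the following property. If $A\succeq0$, $\|A\|_F\le\delta$ and $\xi(A)<\infty$, then some valid interval centered at $\hat f(x)$ satisfies
$$\mathbb E_g|\mathcal C|\le2z\exp\Big\{\frac{1+C\eta}2\Big(\mathbf g^\top A\mathbf g+\xi(A)+\frac{z^2}2\|A\|_F^2\Big)\Big\}\qquad\text{for all }g\in\mathcal G.$$

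*Proof.* Put $B=(1+\eta)A$ and $\kappa=(z^2-1)/4+\eta/2$. Use the half-width $z\exp(Q/2)$, where
$$Q=e^\top Be-\operatorname{tr}B+\xi(A)+2\kappa\|B\|_F^2.$$

*Step 1: Removing the shift.* Let $r(t)$ be a fixed quantile of $|t+\varepsilon|$. Implicit differentiation gives $r'=\tanh(rt)\le rt$ for $t\ge0$. Hence $r(t)\le r(0)\exp(t^2/2)$ at every level. The miscoverage is therefore at most $\mathbb EJ(Q-t^2)$, where $J(u)=\mathbb P(|\varepsilon|>z\exp(u/2))$. The function $J$ is decreasing and has a bounded third derivative. Also,
$$J(0)=\alpha,\qquad J'(0)=-z\phi(z),\qquad J''(0)=\tfrac12z\phi(z)(z^2-1).$$

*Step 2: Coverage.* Let $w=\mathbf g^\top A\mathbf g$ and $Q_0=Q-\mathbb E_gQ$. Since $t^2\le w+\xi(A)$, we have $Q-t^2\ge v+Q_0$ with $v=2\kappa\|B\|_F^2+\eta w$. Moreover,
$$\varsigma^2:=\operatorname{Var}Q_0=2\|B\|_F^2+4\|B\mathbf g\|^2\le2\|B\|_F^2+16\delta w.$$
Thus $v\ge\kappa\varsigma^2$ once $16\kappa\delta\le\eta$.

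As $Q_0$ is a Gaussian polynomial of degree two, $\mathbb E|Q_0|^3\le C\varsigma^3$. For $\varsigma\le1$, Taylor's theorem gives
$$\mathbb EJ(v+Q_0)\le\mathbb EJ(\kappa\varsigma^2+Q_0)\le\alpha-\tfrac12\eta z\phi(z)\varsigma^2+C\varsigma^3.$$
This is at most $\alpha$ when $\varsigma\le\varsigma_0(\alpha,\eta)$.

If $\varsigma>\varsigma_0$ and $\delta\le\varsigma_0/4$, then $16\delta w\ge\varsigma^2/2$, so $v\ge\eta\varsigma^2/(32\delta)$. By Chebyshev's inequality,
$$\mathbb EJ(v+Q_0)\le J(v/2)+\frac{4\varsigma^2}{v^2}\le J\Big(\frac{\eta\varsigma_0^2}{64\delta}\Big)+\frac{4(32\delta)^2}{\eta^2\varsigma_0^2}.$$
This is at most $\alpha$ for small $\delta$.

*Step 3: Width.* The Gaussian integral gives
$$\log\mathbb E_g\exp\{\tfrac12(e^\top Be-\operatorname{tr}B)\}=-\tfrac12\log\det(I-B)-\tfrac12\operatorname{tr}B+\tfrac12\mathbf g^\top B(I-B)^{-1}\mathbf g.$$
The right side is at most $(\frac14\|B\|_F^2+\frac12\mathbf g^\top B\mathbf g)/(1-2\delta)$. Taking $\delta\le\eta/4$ completes the proof. ∎

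**Lemma A.4 (Second-order lower bound).** Let $\pi$ be a symmetric, finitely supported prior whose atoms satisfy $|t|\le\omega$ and $\|\mathbf g\|^2\le\omega$, where $\omega\le1$. Every prediction set, valid or not, satisfies
$$\mathbb E_0|\mathcal C|-2z-\frac{\mathbb E_\pi\mathbb P_g(Y\in\mathcal C)-(1-\alpha)}{\phi(z)}\ \ge\ \mathcal V(\pi)-C\omega^{5/2}.\tag{3}$$

*Proof.* Put $\psi=\phi/\phi(z)$ and $I_0=[-z,z]$. Define
$$L_g=\exp(\mathbf g^\top e-\|\mathbf g\|^2/2),\qquad L=\mathbb E_\pi L_g,\qquad M(y)=\mathbb E_\pi[L_g\psi(y-t)].$$
The left side of (3) equals $\mathbb E_0\int_{\mathcal C}(1-M)-2z+(1-\alpha)/\phi(z)$. For every set $\mathcal C$,
$$\int_{\mathcal C}(1-M)\ge\int_{I_0}(1-M)-R,\qquad R=\int_{I_0}(1-M)_++\int_{I_0^c}(M-1)_+.$$
Since $\mathbb P(|t+\varepsilon|\le z)=1-\alpha-z\phi(z)t^2+O(t^4)$, the left side of (3) is at least $z\mathbb E_\pi t^2-C\omega^4-\mathbb E_0R$. It remains to bound $\mathbb E_0R$.

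*Step 1: Moments.* Put $\zeta=L-1$ and $\rho=\sup_y|M(y)-L\psi(y)|$. By symmetry of $\pi$,
$$\mathbb E_0\zeta^2=\mathbb E_{\pi\otimes\pi}\cosh(\mathbf g^\top\mathbf g')-1\le\tfrac12\|\Gamma_\pi\|_F^2+\omega^4.$$
For $u\in[0,1]$ and real $y$, we have $|\exp(-u^2/2)\cosh(uy)-1|\le u^2\cosh y$. Pairing $g$ with $-g$ therefore gives $\|\zeta\|_3\le C\omega$, with norms taken under $\mathbb P_0$.

A Taylor expansion of $\psi$, together with $\mathbb E_\pi t=0$, gives
$$\rho\le C|\mathbb E_\pi[t(L_g-1)]|+C\,\mathbb E_\pi[t^2L_g].$$
As $\|L_g-1\|_3\le C\sqrt\omega$, we obtain $\|\rho\|_3\le C\omega^{3/2}$.

*Step 2: The remainder.* We have
$$1-M\le\rho-\zeta-L|\psi-1|\ \text{ on }I_0,\qquad M-1\le\rho+\zeta-L|\psi-1|\ \text{ on }I_0^c.$$
The function $\psi-1$ vanishes only at $\pm z$, where its slope has absolute value $z$. So for small $v\ge0$, the integral of $(v-|\psi-1|)_+$ over either $I_0$ or $I_0^c$ is at most $v^2/z+Cv^3$. With $u=|\zeta|+\rho$, it follows that
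$$R\le(u^2+\rho^2)/z+Cu^3$$
whenever $u$ is below a small constant. Above that constant the same bound holds, because $R\le2z+L/\phi(z)\le Cu^3$. Step 1 now gives $\mathbb E_0R\le\|\Gamma_\pi\|_F^2/(2z)+C\omega^{5/2}$. ∎

**Proof of Theorem 3.3.** The case $h=0$ is immediate, so let $h>0$. It suffices to prove Parts 2 and 3 with $C\eta$ in place of $\eta$, for small $\eta$.

*Upper bounds.* The minimizer $A$ in Definition 2.2 has $\|A\|_F^2\le2\ell/z^3\le8h^2$. For small $h$, Lemma A.3 gives
$$\Delta\le2z\exp\{(1+C\eta)\ell/(2z)\}-2z,$$
which proves the upper bound in Part 2.

For Part 3, take $A=(1+\eta)aa^\top$ with $a$ from Lemma A.1. Then $\xi(A)\le2h^2/\eta$ and $(a^\top\mathbf g)^2\le(1+\eta)t^2+2h^2/\eta$. In the linear model, take $A=aa^\top$ with the least squares weights.

For any $h$, the interval $a^\top e\pm(h+z\sqrt{1+h})$ is valid and has excess width at most $(2+z)h$. This is $O(h^2)$ when $h$ is bounded below. Together with Part 2, it proves $\Delta\le Ch^2$.

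*Lower bound in Part 1.* Let $u=\min(h/2,u_0)$ for a small constant $u_0$. Some $g$ has $|t|>u+\sqrt u\|\mathbf g\|$. Scale it down so that $|t|=u$, which makes $\|\mathbf g\|^2\le u$. Lemma A.4 with the uniform prior on $\pm g$ gives
$$\Delta\ge zu^2-u^2/(2z)-Cu^{5/2}\ge u^2/4.$$
If $g_0\in\frac12\mathcal G$, then $g_0+\frac12\mathcal G\subseteq\mathcal G$, and $\frac12\mathcal G$ has leverage at least $h/2$. Translating by $g_0$ proves the remaining claim.

*Lower bound in Part 2.* Choose $\pi$ with $\mathcal V(\pi)\ge(1-\eta)\ell$. By symmetry we may assume $t\ge0$ on every atom. Put $T=\sqrt{\ell/\eta}$ and modify $\pi$ in three steps.

1. Replace each atom $g$ with $t>T$ by $(T/t)g$, and multiply its mass by $t^2/T^2$. Second moments are unchanged, and the total mass is at most $1+4\eta$ by Lemma A.1. After normalization, $\mathcal V\ge(1-\eta)\ell/(1+4\eta)$.
2. Divide $[0,T]$ into $\lceil1/\eta\rceil$ equal bins according to $t$. Replace the atoms in each bin by their barycenter, which lies in $\mathcal G$ by convexity. This reduces $\mathbb E_\pi t^2$ by at most $\eta^2T^2=\eta\ell$.
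3. Move every atom of mass below $\eta^3$ to zero. This reduces $\mathbb E_\pi t^2$ by at most $2\eta\ell$.

Each step decreases $\Gamma_\pi$ in the semidefinite order, and hence in Frobenius norm. The new prior therefore has $\mathcal V\ge(1-C\eta)\ell$. Its atoms satisfy $t\le T$ and $\eta^3\|\mathbf g\|^2\le\sqrt{8z\ell}$.

Symmetrize this prior and apply Lemma A.4 with $\omega=C\eta^{-3}\sqrt\ell$. We obtain $\Delta\ge(1-C\eta)\ell-C_\eta\ell^{5/4}$. Since $\ell\le4z^3h^2$, this completes the proof. ∎

### A.4 Worst-Case Width and Adaptation

For a set $S\subseteq\mathbb R$, define its excess mass relative to the center $\mu$ by
$$D_\mu(S)=\int_{S\triangle[\mu-z,\mu+z]}|1-\psi(y-\mu)|\,dy=|S|-2z-\frac{\mathbb P(\mu+\varepsilon\in S)-(1-\alpha)}{\phi(z)}.$$
This is the usual volume decomposition; see, for example, Ohn (2026, Lemma 3.1).

Let $\mu<\mu'$ and $u=\min(\mu'-\mu,z)$. The points with $y-\mu'\in[z-2u/3,z-u/3]$ lie in exactly one of the two oracle intervals. Both integrands are at least $cu$ there. Hence
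$$D_\mu(S)+D_{\mu'}(S)\ge c\min(|\mu-\mu'|,1)^2.\tag{4}$$

**Proof of Proposition 3.4.** Validity gives $\mathbb E_g|\mathcal C|-2z\ge\mathbb E_gD_t(\mathcal C)$. If $\|\mathbf g\|\le1$, the laws of $e$ under $0$ and $g$ are within total variation distance $1/2$. By (4), $\mathbb E_0D_0(\mathcal C)+\mathbb E_gD_t(\mathcal C)\ge c\min(|t|,1)^2$. ∎

**Proof of Theorem 3.5.** We use two standard facts about this regression model. First, the minimax squared $L^2$ risk over any fixed multiple of $\mathcal H^{s'}$ has order $n^{-2s'/(2s'+d)}$ (Stone, 1982). Second, a single estimator attains this order for all $s'$, for example an aggregate of piecewise polynomial fits (Yang, 2000; Baraud, 2002). Put $w=n^{-1/(s+d)}$, so that $nw^d=w^{-s}$.

*Upper bound.* Split the sample into four equal parts. Fit the adaptive estimator on $\mathcal D_1$ and project it in $L^2$ onto the closed convex set $\mathcal H^s$. The projection does not increase its error, and it ensures $g\in2\mathcal H^s$.

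Choose a cube of side $w$ in $[0,1]^d$ that contains $x$. On each audit set, use the weights of the least squares polynomial fit of degree $\lceil s\rceil-1$ on this cube. Apply Bernstein's inequality to the entries of the rescaled Gram matrices. With probability at least $1-C\exp(-cnw^d)$, each fit uses at most $2nw^d$ points and has smallest Gram eigenvalue at least $cnw^d$.

On this event, the weights have squared norm at most $Cw^s$ and $\ell_1$ norm at most $C$. They reproduce polynomials, so their bias is at most $Cw^s$. Off this event, use zero weights, with $\bar h=0$ and $b=2$. Thus $\mathbb E(b^2+\bar h^2)\le Cw^{2s}$, and Theorems 3.1 and 3.2 give the upper bound.

*First lower bound.* Let $\tilde f(x)$ be the smallest minimizer of $D_\mu(\mathcal C(x))$ over $\mu\in[-1,1]$. Marginal validity and (4) give
$$\mathbb E_f|\mathcal C(X)|-2z\ge\mathbb E_fD_{f(X)}(\mathcal C(X))\ge c\,\mathbb E_f\|\tilde f-f\|_2^2.$$
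The class $\mathcal H^s\cap\mathcal H^{s'}$ contains a fixed multiple of $\mathcal H^{s'}$, so Stone's bound applies.

*Second lower bound.* Take $f=0$ and fix $x$. Let $\varphi$ be smooth and supported in $[-\frac12,\frac12]^d$, with $0\le\varphi\le\varphi(0)=1$. For a small constant $\kappa\le1/2$, the function $g=\kappa w^s\varphi((\cdot-x)/w)$ lies in $\mathcal H^s$, and $t=\kappa w^s$.

Except with probability $\exp(-cnw^d)$, its support contains at most $2nw^d$ design points, and then $\|\mathbf g\|^2\le t$. Use the uniform prior on $\pm g$. On these designs, the left side of (3) is at least $t^2/4$ for large $n$. On every design it is at least $-C$. Averaging over designs and using $s$-validity gives $\mathbb E_0|\mathcal C(x)|-2z\ge cw^{2s}$, uniformly in $x$. ∎

### A.5 Domination of the Student Band

**Proof of Theorem 3.6.**

*Step 1: Pivot and sufficient statistic.* Let $Z=(\mathbf X^\top\mathbf X)^{1/2}\hat\beta$, and let $S^2$ be the residual sum of squares. Put $w=(\mathbf X^\top\mathbf X)^{-1/2}x/\sqrt{1+h(x)}$, so that $\|w\|<1$. For a candidate response $y$, define
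$$\tau=\frac{y-x^\top\hat\beta}{S\sqrt{1+h(x)}},\qquad T(\tau)=\frac{Z/S+w\tau}{\sqrt{1+\tau^2}}.$$

At $y=Y$, the variable $D=S\tau$ is $\mathcal N(0,\sigma^2)$, and $\operatorname{Cov}(Z+wD,D)=0$. Hence $Z+wD$, $D$ and $S$ are independent. The ratio $D/S$ is independent of $S^2+D^2$. Therefore $\tau$ is independent of $T(\tau)=(Z+wD)/\sqrt{S^2+D^2}$.

Let $H$ be the distribution function of $\tau$, a rescaled Student law. The classical interval is $|\tau|\le\tau_0$, where $H(\tau_0)=1-\alpha/2$.

*Step 2: Construction.* For small $u$, put
$$b_\pm(u)=H^{-1}\big(H(\pm\tau_0)+H'(\tau_0)u\big)=\pm\tau_0+u+O(u^2).$$
The matrix $\Sigma=\int\sqrt{1+h(x)}\,ww^\top dP_X$ is finite and positive definite. For $R\ge1$ and small $\epsilon>0$, define
$$\gamma(T)=-\frac{\Sigma^{-1}T}{R^2+\|T\|^2},\qquad u(\tau)=\epsilon\,w^\top\gamma(T(\tau)),$$
$$\mathcal C^*(x)=\{y:\ b_-(u(\tau))\le\tau\le b_+(u(\tau))\}.$$
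Since $H(b_+(u))-H(b_-(u))=1-\alpha$, the independence in Step 1 proves Part 1.

*Step 3: Endpoints.* From here on, constants may depend on $\alpha,n,p,\Sigma$ and $\int\sqrt{1+h}\,dP_X$. They do not depend on $x,R,\epsilon$ or the responses.

Put $\Lambda(T)=R^2+\|T\|^2$. Then $\|\nabla^j\gamma\|\le C\Lambda^{-(j+1)/2}$ for $j=0,1,2$, and $\|T'(\tau)\|\le1+\|T(\tau)\|$. It follows that
$$|u(\tau)|+|u'(\tau)|\le C\epsilon\,\Lambda(T(\tau))^{-1/2}.$$
For small $\epsilon$, the maps $\tau\mapsto b_\pm(u(\tau))$ are thus contractions of $\mathbb R$. The set $\mathcal C^*(x)$ corresponds to the interval $[\tau_-,\tau_+]$ between their fixed points.

Let $\nu=\sqrt{1+\tau_0^2}$, $T_0=Z/(S\nu)$ and $\Lambda_0=\Lambda(T_0)$. For $|\tau|\le\tau_0+1$, we have $\Lambda(T(\tau))\asymp\Lambda_0$. The fixed-point equations then give
$$\tau_\pm=\pm\tau_0+u(\pm\tau_0)+O(\epsilon^2/\Lambda_0).$$
Since $T(\pm\tau_0)=T_0\pm w\tau_0/\nu$,
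$$\tau_+-\tau_--2\tau_0=\frac{2\tau_0\epsilon}\nu\,w^\top\nabla\gamma(T_0)\,w+O\Big(\frac{\epsilon^2}{\Lambda_0}+\frac\epsilon{\Lambda_0^{3/2}}\Big).$$

*Step 4: Average width.* Multiply by $S\sqrt{1+h(x)}$ and integrate against $P_X$. The leading term involves
$$\operatorname{tr}\big(\Sigma\nabla\gamma(T_0)\big)=-\frac p{\Lambda_0}+\frac{2\|T_0\|^2}{\Lambda_0^2}\le-\frac{p-2}{\Lambda_0}.$$
Consequently,
$$\int\big(|\mathcal C^*(x)|-|\mathcal C_t(x)|\big)\,dP_X\le\frac{S\epsilon}{\Lambda_0}\Big\{-\frac{2\tau_0(p-2)}\nu+C\epsilon+\frac CR\Big\}.$$
For $p\ge3$, a large $R$ and a small $\epsilon$ make the right side negative for every response vector with $S>0$. ∎
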